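\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\KS}{K}
\DeclareMathOperator{\Ext}{Ext}
\begin{document}

\title{Explicit Predicates of Maximal Decomposition Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The decomposition complexity of $T(x,y,z)$ is the least total bit length of $a$ and $b$ in a representation $T=t(a(x,y),b(y,z))$. Shen proved by counting that some predicates on $n$ bits have complexity $n-O(1)$; his explicit examples give only $|x|+|z|$ and $\sqrt{|y|}$. We construct a polynomial-time predicate whose complexity, for large $n$, is exactly $n$ when $|y|\le\min(|x|,|z|)-C\log n$, and is $n-O(\log n)$ when the three arguments have equal length. For $x$ and $z$ of logarithmic length the gain is a constant factor: we get $2\sqrt n-O(1)$. We also show that the function $xz+y$ over a finite field gives an optimal bound, with logarithmic precision, in the Kolmogorov complexity version of the problem. This answers a question of Shen.
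\end{abstract}

\section{Introduction}

In discrete versions of Hilbert's 13th problem it is easy to see that most ternary functions are not small compositions of binary ones, and much harder to point to such a function. Hansen, Lachish and Miltersen~\cite{hlm} met this difficulty for circuits whose wires carry words; their explicit example defeats circuits with four gates. Shen~\cite{shen} fixed the shape of the composition,
$$
T(x,y,z)=t(a(x,y),b(y,z)),
$$
and asked how many bits the values of $a$ and $b$ must have together.

Let $x,y,z$ have lengths $p,q,r$, and let $n=p+q+r$. Then $n$ bits always suffice. Shen showed that some predicate needs $n-O(1)$ bits if $p,r\ge\log n+O(1)$ \cite[Theorem~1]{shen}, but the proof does not exhibit one. He gave two explicit examples. The predicate $x=z$ needs $p+r$ bits when $p=r$. The indexing predicate $y(x,z)$, where $y$ is a square bit matrix, needs $\sqrt q$ bits \cite[Theorem~2]{shen}; bounds of this kind are also known for simultaneous messages~\cite{nw,prs,bgkl}.

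For three arguments of equal length this leaves a gap between $2n/3$ and $n$, and we know of no earlier explicit bound inside it. Lower bounds for general number-on-the-forehead protocols~\cite{bns} do not reach that far, since in that model every predicate can be computed with $n/3+1$ bits.

Our main result (Theorem~\ref{th:main}) is a polynomial-time predicate that needs
$$
\min\{\,n,\ p+r+\min(p,r)-C\log n\,\}
$$
bits for large $n$ and $p,r\ge\log n+3$. This closes the gap up to $O(\log n)$. When $y$ is shorter than both other arguments by $C\log n$, the predicate does not allow us to save even one bit. So in this range the counting bound becomes explicit and loses its $O(1)$ term.

We then turn to other results of~\cite{shen}. For $x$ and $z$ of logarithmic length we raise the explicit bound from $\sqrt q$ to $2\sqrt q-O(1)$, and we improve its dependence on the quality of approximation. A linear bound for such short $x$ and $z$, which Shen asked for, is \emph{not} obtained here. In the last section we replace the function found by exhaustive search in \cite[Theorem~7]{shen} by $xz+y$, at the price of a worse dependence on the precision parameter.

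The main proof combines two ideas from elsewhere. We count pairs of inputs that produce the same messages. This was done for private simultaneous messages by Feige, Kilian and Naor~\cite{fkn}, whose argument was corrected by Applebaum, Holenstein, Mishra and Shayevitz~\cite{ahms}. Their shared randomness corresponds to our $y$, and their ``similar rectangles'' to our common submatrices. To exclude large common submatrices we use the non-malleable extractors of Li and Zhong~\cite{lz}. Goldreich and Wigderson~\cite{gw} earlier used non-malleable extractors for a related purpose, to build graphs that are far from having symmetries.

\section{Decomposition complexity}

We write $\B=\{0,1\}$, and logarithms are binary. A \emph{decomposition} of a function $T\colon\B^p\times\B^q\times\B^r\to M$ consists of functions
$$
a\colon\B^p\times\B^q\to\B^u,\qquad
b\colon\B^q\times\B^r\to\B^v,\qquad
t\colon\B^u\times\B^v\to M
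$$
such that $t(a(x,y),b(y,z))=T(x,y,z)$ everywhere. The least possible $u+v$ is denoted by $D(T)$. Taking $a=\langle x,y\rangle$ and $b=z$, we see that $D(T)\le n=p+q+r$.

\subsection{A general lower bound}

For each $y$ let $T_y$ be the matrix with entry $T(x,y,z)$ in row $x$ and column $z$. Fix nonempty sets $X\subset\B^p$ and $Z\subset\B^r$. A \emph{common $i\times j$ submatrix} of $T_y$ and $T_{y'}$ is given by four sequences
$$
x_1,\dots,x_i\in X,\quad x'_1,\dots,x'_i\in X,\quad
z_1,\dots,z_j\in Z,\quad z'_1,\dots,z'_j\in Z,
$$
each without repetitions, such that
$$
T(x_\alpha,y,z_\beta)=T(x'_\alpha,y',z'_\beta)\qquad\text{for all }\alpha,\beta.
$$
The two copies may occupy different rows and columns, and in a different order.

\begin{lemma}
Assume that in every matrix $T_y$ the rows with indices in $X$ are pairwise different, and so are the columns with indices in $Z$. \textup(Entire rows and columns are compared.\textup) Assume also that for $y\ne y'$ every common submatrix of $T_y$ and $T_{y'}$ has at most $L$ entries. Then, for $S=|X|\cdot2^q\cdot|Z|$,
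$$
2^{D(T)}\ge\frac{S^2}{S+2^q(2^q-1)L}.
$$
\end{lemma}

\begin{proof}
Take any decomposition. If $a(x,y)=a(x',y)$, then rows $x$ and $x'$ of $T_y$ coincide. So $a(\cdot,y)$ is injective on $X$. Likewise, $b(y,\cdot)$ is injective on $Z$.

Call an ordered pair of triples $(x,y,z),(x',y',z')\in X\times\B^q\times Z$ a \emph{collision} if both triples give the same values of $a$ and $b$. The $S$ triples fall into at most $2^{u+v}$ classes according to these values. By the Cauchy--Schwarz inequality there are at least $S^2/2^{u+v}$ collisions.

For fixed $y,y'$ the collisions form a product $U\times W$, where
\begin{align*}
U&=\{(x,x')\in X^2: a(x,y)=a(x',y')\},\\
W&=\{(z,z')\in Z^2: b(y,z)=b(y',z')\}.
\end{align*}
If $y=y'$, injectivity forces $x=x'$ and $z=z'$; this gives $S$ collisions in total. If $y\ne y'$, injectivity shows that $U$ and $W$ are partial matchings. Colliding triples have the same value of $T$, so $U$ and $W$, if nonempty, describe a common submatrix. Hence $|U||W|\le L$, and
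$$
S^2/2^{u+v}\le S+2^q(2^q-1)L.\qedhere
$$
\end{proof}

The lemma is easiest to apply when $T$ has long values. Identify $\B^k$ with the field $\F$ of $N=2^k$ elements, constructed from $k$ by some fixed algorithm.

\begin{theorem}\label{th:field}
The function $xz+y$ from $\F^3$ to $\F$ has decomposition complexity exactly $3k$.
\end{theorem}

\begin{proof}
Let $X=Z=\F$. Rows are distinguished by the column $z=1$, and columns by the row $x=1$. Let $y\ne y'$. For a fixed pair $(x,x')$ the equation
$$
xz-x'z'=y'-y
$$
defines a line in the $(z,z')$-plane, or the empty set if $x=x'=0$. The right-hand side is a fixed nonzero element, so different pairs define different lines. Two lines share at most one point, so there is no common $2\times2$ submatrix, and we may take $L=N$. The lemma gives $2^D\ge N^6/(2N^3-N^2)>2^{3k-1}$.
\end{proof}

\subsection{An explicit predicate}

We cannot get a predicate by simply keeping one bit of $xz+y$: that bit is determined by $x$, $z$ and one bit of $y$. Nor is it enough that the individual matrices $T_y$ look random. For the trace of $xyz$ all matrices with $y\ne0$ are Hadamard matrices (in $\pm1$ notation), yet $a=xy$ and $b=z$ give a decomposition with $2k$ bits. We need matrices that remain unlike each other however their rows and columns are rearranged.

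A random variable has \emph{min-entropy} at least $h$ if each of its values has probability at most $2^{-h}$. Following~\cite{cg}, we call $E\colon\B^n\times\B^n\to\B$ a \emph{two-source non-malleable extractor} for min-entropy $h$ with error $\varepsilon$ if it has the following property. Let $\xi,\zeta$ be independent random $n$-bit strings of min-entropy at least $h$. Let $f,g\colon\B^n\to\B^n$ be functions, at least one of which has no fixed points. Then the pairs
$$
\bigl(E(\xi,\zeta),\,E(f(\xi),g(\zeta))\bigr)
\quad\text{and}\quad
\bigl(\rho,\,E(f(\xi),g(\zeta))\bigr),
$$
where $\rho$ is an independent uniform bit, are at statistical distance at most $\varepsilon$.

\begin{fact}[Li and Zhong {\cite[Theorem~1.3]{lz}}]
There are constants $c>1$ and $\varepsilon<1/2$ and a polynomial-time algorithm that, for all large $n$, computes a two-source non-malleable extractor $E\colon\B^n\times\B^n\to\B$ for min-entropy $\lceil c\log n\rceil$ with error $\varepsilon$.
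\end{fact}

\begin{theorem}\label{th:main}
There are a constant $C$ and a polynomial-time predicate $T(x,y,z)$ with the following property. If $n=p+q+r$ is large enough and $p,r\ge\log n+3$, then on $\B^p\times\B^q\times\B^r$
$$
D(T)\ge\min\{\,n,\ p+r+\min(p,r)-C\log n\,\}.
$$
In particular, $D(T)=n$ if $q\le\min(p,r)-C\log n$, and $D(T)\ge n-C\log n$ if $q\le\min(p,r)$.
\end{theorem}

\begin{proof}
Read $x$ and $z$ as nonnegative integers, and number the bits of a string from zero. Let
$$
X=\{x\in\B^p:x\ge r\},\qquad Z=\{z\in\B^r:z\ge p\}.
$$
With $E$ as above and juxtaposition denoting concatenation, define
$$
T(x,y,z)=
\begin{cases}
E(xy0^r,\;z0^{p+q})&\text{if }x\in X,\ z\in Z,\\
\text{bit number $z$ of $x$}&\text{if }x\in X,\ z\notin Z,\\
\text{bit number $x$ of $z$}&\text{if }x\notin X,\ z\in Z,\\
0&\text{otherwise.}
\end{cases}
$$
This predicate is computable in polynomial time. In each $T_y$ the row $x\in X$ begins with the $p$ bits of $x$, and the column $z\in Z$ begins with the $r$ bits of $z$. So the first assumption of the lemma holds.

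Let $h=\lceil c\log n\rceil$. We claim that for $y\ne y'$ the matrices $T_y$ and $T_{y'}$ have no common $2^h\times2^h$ submatrix. Suppose that $x_\alpha,x'_\alpha,z_\beta,z'_\beta$ form one. Let $\xi$ be uniform among the strings $x_\alpha y0^r$, and let $\zeta$ be independent of $\xi$ and uniform among the strings $z_\beta0^{p+q}$. Both have min-entropy $h$. Put
$$
f(x_\alpha y0^r)=x'_\alpha y'0^r,\qquad g(z_\beta0^{p+q})=z'_\beta0^{p+q},
$$
and let $f$ and $g$ flip the first bit of every other string. Since $y\ne y'$, the function $f$ has no fixed points. The bits $E(\xi,\zeta)$ and $E(f(\xi),g(\zeta))$ are always equal, while an independent uniform bit equals the second of them with probability $1/2$. So the distance in the definition of $E$ is at least $1/2$, a contradiction.

Thus one side of every common submatrix is shorter than $2^h$, and we may take $L=2^{h+\max(p,r)}$. Since $2^p,2^r\ge8n$, we have $S\ge(7/8)^2\,2^n\ge\frac34\,2^n$. Write $D=D(T)$ and $\mu=\min(p,r)$. The lemma gives
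$$
2^{-D}\le\frac1S+\frac{2^{2q}L}{S^2}
\le\frac43\,2^{-n}+\frac{16}9\,2^{h-p-r-\mu}.
$$
If $D\le n-1$, the first term on the right is at most $\frac23\,2^{-D}$. Therefore
$$
2^{-D}\le\frac{16}3\,2^{h-p-r-\mu},
$$
and $D\ge p+r+\mu-h-3$. It remains to choose $C$ such that $C\log n\ge h+3$.
\end{proof}

\subsection{Short outer arguments}

As soon as $L\ge1$, the lemma cannot give more than $2(p+r)+1$. So for short $x$ and $z$ we need another argument. We fix several values of $a$ and extract random bits from what is still unknown about $y$. This way of using extractors goes back to Nisan and Zuckerman~\cite{nz}. The following is a special case of a theorem of Guruswami, Umans and Vadhan.

\begin{fact}[\cite{guv}]
For all positive integers $s,q$ with $2s\le q$ there is a function $\Ext\colon\B^q\times\B^r\to\B^s$ with $r=O(\log q)$, uniformly computable in polynomial time, with the following property. If $y$ has min-entropy at least $2s$, and $z$ is uniform and independent of $y$, then $\Ext(y,z)$ is within statistical distance $1/q$ of the uniform distribution.
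\end{fact}

For $s=2^p\le q/2$ we define the polynomial-time predicate
$$
R_{p,q}(x,y,z)=\text{bit number $x$ of }\Ext(y,z).
$$
Here $x$ and $z$ have length $O(\log q)$, so $n=q+O(\log q)$.

\begin{theorem}\label{th:short}
If $q\ge256$ and $2\sqrt q\le2^p<4\sqrt q$, then
$$
D(R_{p,q})\ge2\sqrt q-11=2\sqrt n-O(1).
$$
\end{theorem}

\begin{proof}
Take a decomposition with lengths $u,v$. If $v\ge s=2^p$, we are done. Otherwise let $j=v+1\le s$, and classify the strings $y$ by the tuple
$$
a(0,y),\ a(1,y),\ \dots,\ a(j-1,y).
$$
Suppose that $ju\le q-2s$. Then some class has at least $2^{2s}$ elements. For $y$ in this class and any $z$, the first $j$ bits of $\Ext(y,z)$ are determined by $b(y,z)$. So they take at most $2^v$ values, which is half of $\B^j$. This is impossible, since for uniform $y$ in the class and uniform $z$ their distribution is $1/q$-close to uniform.

Hence $u(v+1)>q-2s>q-8\sqrt q\ge(\sqrt q-5)^2$, and
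$$
u+v+1\ge2\sqrt{u(v+1)}>2\sqrt q-10.\qedhere
$$
\end{proof}

\textbf{Remarks}.

\textbf{1}. If $q$ is a power of $4$, then $2^p=2\sqrt q$. The general upper bound $2^p+p$ of \cite[Theorem~1]{shen} then shows that the complexity of this predicate is $2\sqrt q+O(\log q)$.

\textbf{2}. There is an obstacle at the constant $2$. For a predicate $T$, let $T^{(m)}$ map $x,(y_1,\dots,y_m),z$ to the $m$ bits $T(x,y_i,z)$. Shen's proof for the indexing predicate scales with the number of copies: it gives $D(T^{(m)})\ge m\sqrt q$. No argument that scales in this way can give more than $2\sqrt q$ per copy. Indeed, let $d=\lceil\sqrt q\,\rceil$. For \emph{every} predicate and every multiple $m$ of $d^{2^p}$,
$$
D(T^{(m)})\le2m\sqrt q+p+r.
$$

This is the coded caching scheme of Maddah-Ali and Niesen~\cite{mn} in our language. Include $x$ in $a$ and $z$ in $b$, and split the copies into groups of size $d^{2^p}$. In each group, index the copies by functions $\sigma\colon\B^p\to\{0,\dots,d-1\}$, and write $\sigma[x\mapsto e]$ for $\sigma$ with its value at $x$ changed to $e$. Include in $a$ all the strings $y_\sigma$ with $\sigma(x)=0$. Include in $b$, for each function $\tau$ and each $e\ne0$, the bit
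$$
\bigoplus_{x':\,\tau(x')=0}T(x',y_{\tau[x'\mapsto e]},z).
$$
This takes $q/d+d-1\le2\sqrt q$ bits per copy. If $\sigma(x)=0$, then $T(x,y_\sigma,z)$ is computed directly. If $\sigma(x)=e\ne0$, it is a term of the sum for $\tau=\sigma[x\mapsto0]$ and $e$. All the other terms of that sum involve only copies included in $a$, so they can be cancelled.

\section{Probabilistic decomposition}

Now we require $t(a(x,y),b(y,z))$ to be correct only on some fraction of the triples. The bounds of this section also apply to randomized decompositions, since the random bits can be fixed without decreasing the average probability of success.

First we show that for $xz+y$ this fraction decreases exponentially with the number of saved bits. The proof uses the eigenvalue form of the point--line incidence bound (see, e.g., Vinh~\cite{vinh}); we include the short computation.

\begin{theorem}\label{th:fraction}
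Let $|\F|=2^k$. For any $a\colon\F^2\to\B^u$, $b\colon\F^2\to\B^v$ and $t\colon\B^u\times\B^v\to\F$, the fraction of triples for which $t(a(x,y),b(y,z))=xz+y$ is at most
$$
9\cdot2^{-(3k-u-v)/4}.
$$
\end{theorem}

\begin{proof}
Let $N=2^k$. The functions $a$ and $b$ take at most $N^2$ values, so we may assume that $u,v\le2k$. Put $\theta=2^{u+v}/N^3$ and $h=\theta^{-1/2}$. We may assume that $\theta\le1$. Note that $\theta\ge N^{-3}$, so $1/N\le\theta^{1/4}$.

Cut every preimage of $a$ into pieces of size $N^2/2^u$ and at most one smaller piece. From now on let $a$ name the piece. Do the same for $b$, and adjust $t$ so that the answers do not change. Now $\langle a,b\rangle$ takes at most $4\cdot2^{u+v}$ values. Each value of $a$ has at most $N^2/2^u$ preimages, and each value of $b$ at most $N^2/2^v$.

Call $(x,y)$ \emph{crowded} if $a(x',y)=a(x,y)$ for more than $h$ elements $x'$. For fixed $y$ and $z\ne0$, among the elements $x$ with a given value of $a(x,y)$ at most one gets the correct answer. So the correctly answered triples with crowded $(x,y)$ form at most a $1/h+1/N$ fraction of $\F^3$. Crowded pairs $(y,z)$ are defined and treated symmetrically. Let $G$ be the set of triples in which neither pair is crowded.

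Divide $G$ into cells $Q$ according to the value of $\langle a,b\rangle$. Let $n_Q(w)$ be the number of triples in $Q$ with $xz+y=w$, and put
$$
V_Q=\sum_{w\in\F}\Bigl(n_Q(w)-\frac{|Q|}N\Bigr)^2=\sum_{w\in\F}n_Q(w)^2-\frac{|Q|^2}N,
\qquad V=\sum_QV_Q.
$$
The answer is constant on $Q$, so it is correct for at most $|Q|/N+\sqrt{V_Q}$ triples of $Q$. By the Cauchy--Schwarz inequality, the fraction $\sigma$ of all correctly answered triples satisfies
\begin{equation}\label{eq:sigma}
\sigma\le\frac2h+\frac3N+\frac{\sqrt{4\cdot2^{u+v}\,V}}{N^3}.
\end{equation}

To estimate $V$, let $U_{y,y'}$ be the set of $(x,x')$ such that $a(x,y)=a(x',y')$ and neither $(x,y)$ nor $(x',y')$ is crowded. Define $W_{y,y'}$ similarly using $b$. Writing $[\cdot]$ for the indicator of a condition, we have
$$
V=\sum_{y,y'}\ \sum_{(x,x')\in U_{y,y'}}\ \sum_{(z,z')\in W_{y,y'}}
\Bigl([xz-x'z'=y'-y]-\frac1N\Bigr).
$$

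Consider the terms with $y=y'$, and drop $-1/N$. Given $(x,y,z)$, there are at most $h$ choices of $x'$. If $x'\ne0$, the equation determines $z'$; if $x'=0$, there are at most $h$ choices of $z'$. So these terms contribute at most $2hN^3$.

Now fix $y\ne y'$. Let $P$ be the $N^2\times N^2$ matrix with entry $[xz-x'z'=y'-y]-1/N$ in row $(x,x')$ and column $(z,z')$. As in Theorem~\ref{th:field}, the rows other than $(0,0)$ correspond to distinct lines. Each of them has sum zero, and the inner product of the rows for lines $\ell,\ell'$ is $|\ell\cap\ell'|-1$. This is $N-1$ for equal lines, $-1$ for distinct parallel lines, and $0$ otherwise. The row $(0,0)$ is constant, so it is orthogonal to the others; it has norm~$1$. Thus $PP^{\top}$ is block diagonal, with one block $(1)$ and blocks $NI-J$, where $J$ is an all-ones matrix. All its eigenvalues are at most $N$.

Consequently the terms with the given $y,y'$ contribute at most $\sqrt{N|U_{y,y'}||W_{y,y'}|}$. The bounds on preimages give
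$$
\sum_{y,y'}|U_{y,y'}|\le N^4/2^u,\qquad\sum_{y,y'}|W_{y,y'}|\le N^4/2^v.
$$
By Cauchy--Schwarz again, all the terms with $y\ne y'$ contribute at most $\sqrt{N^9/2^{u+v}}=hN^3$. So $V\le3hN^3$, and (\ref{eq:sigma}) becomes
$$
\sigma\le2\theta^{1/2}+3/N+\sqrt{12}\,\theta^{1/4}\le9\,\theta^{1/4}.\qedhere
$$
\end{proof}

For a predicate, the natural measure of success is the advantage $\gamma$ over $1/2$. Shen proved that the indexing predicate needs $\Omega(\sqrt q)$ bits for every fixed $\gamma>0$ \cite[Theorem~3]{shen}. However, a single bit (the majority of row $x$) already gives advantage $\Omega(q^{-1/4})$ for that predicate. For ours, the same advantage requires $\Omega(q^{1/4})$ bits.

\begin{theorem}\label{th:advantage}
Let $q\ge256$ be a power of $2$, and let $2^p=q/4$. Every predicate that agrees with $R_{p,q}$ on at least a $\frac12+\gamma$ fraction of the triples has decomposition complexity at least $\gamma\sqrt q-1$.
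\end{theorem}

\begin{proof}
Take a decomposition of the approximating predicate. Adding a dummy bit if needed, assume that $u\ge1$. It is enough to show that $\gamma\le(u+v)/\sqrt q$, which is obvious if $u>q/4$. Otherwise let $j=\lfloor q/(4u)\rfloor$, so that $q/(8u)\le j\le2^p$. Choose the $j$ values $x_1,\dots,x_j$ of $x$ with the highest agreement. Their average agreement is at least $\frac12+\gamma$.

Classify the strings $y$ by $a(x_1,y),\dots,a(x_j,y)$. There are at most $2^{q/4}$ classes, so those with fewer than $2^{q/2}$ elements have total measure at most $2^{-q/4}$. Consider any other class. The vector $w\in\B^j$ of true values $R_{p,q}(x_i,y,z)$ is $1/q$-close to uniform there. The vector of answers lies in a set of at most $2^v$ vectors that depends only on the class.

For uniform $w$ and a fixed vector, let $\delta$ be the fraction of positions where they agree, minus $\frac12$. Then $\mathbb E\,e^{\lambda\delta}\le e^{\lambda^2/(8j)}$ for every $\lambda>0$. By Jensen's inequality, the maximum of $2^v$ such variables has expectation at most $(v\ln2)/\lambda+\lambda/(8j)$. The infimum over $\lambda$ is $\sqrt{v\ln2/(2j)}$. Therefore
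$$
\gamma\le\sqrt{\frac{4uv\ln2}q}+\frac1q+2^{-q/4}
\le\frac{0.84(u+v)+0.16}{\sqrt q}\le\frac{u+v}{\sqrt q}.\qedhere
$$
\end{proof}

\section{Algorithmic information theory}

In the Kolmogorov complexity version of the problem, the three functions are replaced by short programs that may depend on the input. Let $\KS$ denote plain complexity. Given $k$-bit strings $x,y,z,t$, we ask for strings $a,b$ with
\begin{equation}\label{eq:kolm}
\KS(a|x,y)<c,\qquad\KS(b|y,z)<c,\qquad\KS(t|a,b)<c.
\end{equation}
If $t$ is a computable function of $x,y,z$ and $c$ is a large enough constant, then total length $3k$ suffices. Shen found by exhaustive search a function for which, when $c=O(\log k)$, incompressible triples do not admit $a$ and $b$ of length $1.5k-O(\log k)$ each \cite[Theorem~7]{shen}. He asked for a lower bound, even a non-optimal one, for an explicit function. The next theorem gives the optimal one.

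\begin{theorem}\label{th:kolm}
Let $|\F|=2^k$ with $k\ge2$, and let $c,d$ be nonnegative integers. Let $x,y,z\in\F$ satisfy $\KS(x,y,z)\ge3k-d$, and let $t=xz+y$. If strings $a,b$ satisfy~\textup{(\ref{eq:kolm})}, then
$$
|a|+|b|\ge3k-12c-4d-O(\log k).
$$
\end{theorem}

For $c,d=O(\log k)$ this is $3k-O(\log k)$. For large $c$ the non-explicit \cite[Theorem~6]{shen} is stronger: it has $c$ where we have $12c$.

\begin{proof}
Let $u=|a|$ and $v=|b|$. We may assume that $u,v,c\le3k$, since otherwise there is nothing to prove. Call a triple in $\F^3$ \emph{decomposable} if (\ref{eq:kolm}) holds for it and its value of $xz+y$ with some strings of lengths $u$ and $v$.

Any three programs of length less than $c$ define partial functions $\F^2\to\B^u$, $\F^2\to\B^v$ and $\B^u\times\B^v\to\F$, where we ignore outputs of a wrong length. Extend them arbitrarily to total functions. Each decomposable triple is answered correctly by the composition obtained from some three programs. There are fewer than $2^{3c}$ choices of the programs, so by Theorem~\ref{th:fraction} there are at most
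$$
9\cdot2^{3c}\cdot2^{3k-(3k-u-v)/4}
$$
decomposable triples. They can be enumerated given $k,u,v,c$, and our triple is determined by its position in the enumeration. Hence
$$
3k-d\le\KS(x,y,z)\le3k+3c-\frac{3k-u-v}4+O(\log k).\qedhere
$$
\end{proof}

Another question in~\cite{shen} is whether these bounds have an analogue for Shannon entropy $H$. The same function provides one.

\begin{theorem}\label{th:shannon}
Let $X,Y,Z$ be independent and uniform in $\F$, where $|\F|=2^k$ and $k\ge2$, and let $T=XZ+Y$. For all random variables $A,B$ with finite ranges, defined on the same probability space,
$$
H(A)+H(B)+4\bigl(H(A|X,Y)+H(B|Y,Z)+H(T|A,B)\bigr)\ge3k-O(\log k).
$$
\end{theorem}

The choice $A=\langle X,Y\rangle$, $B=Z$ makes the left-hand side equal to $3k$.

\begin{proof}
For each of the five entropies take a prefix code whose expected length exceeds it by at most $1$. For a conditional entropy this means one code for each value of the condition. Let $u,v,c_1,c_2,c_3$ be the random lengths of the five codewords, in the order of the statement, and let $\Lambda=u+v+4(c_1+c_2+c_3)$. The left-hand side is at least $\mathbb E\Lambda-14$.

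Fix the five lengths and the last three codewords. These codewords act like the programs in the previous proof. The first turns $(x,y)$ into the $u$-bit codeword of $A$, the second turns $(y,z)$ into the $v$-bit codeword of $B$, and the third turns these two into the value of $T$. Apply Theorem~\ref{th:fraction} and sum over the choices of the three codewords. We find that the given five lengths occur with probability at most
$$
2^{c_1+c_2+c_3}\cdot9\cdot2^{-(3k-u-v)/4}=9\cdot2^{-(3k-\Lambda)/4}.
$$
Thus $\Pr[\Lambda\le3k-\lambda]\le9(3k+1)^5\,2^{-\lambda/4}$ for $\lambda\ge0$. This is at most $1/k$ for a suitable $\lambda=O(\log k)$. Since $\Lambda\ge0$, we get $\mathbb E\Lambda\ge(1-1/k)(3k-\lambda)=3k-O(\log k)$.
\end{proof}

\subsection*{Remarks and questions}

\textbf{1}. Our bounds for predicates are all $O(p+r+\sqrt q)$. We do not know an explicit predicate whose complexity has a larger order of growth. For this reason we do not improve the order $\sqrt n$ of the delay in Shen's application to cellular automata.

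\textbf{2}. Theorem~\ref{th:main} concerns exact decompositions. Is there a polynomial-time predicate with $p=q=r$ all of whose good approximations have complexity $n-o(n)$?

\textbf{3}. Can the logarithmic loss in Theorem~\ref{th:main} be removed for $p=q=r$? For functions with $k$-bit values, Theorem~\ref{th:field} has no such loss.

\begin{thebibliography}{99}

\bibitem{ahms} B.~Applebaum, T.~Holenstein, M.~Mishra, O.~Shayevitz. The communication complexity of private simultaneous messages, revisited. \emph{Journal of Cryptology} 33 (2020); ECCC TR18-033.

\bibitem{bgkl} L.~Babai, A.~G\'al, P.~Kimmel, S.~Lokam. Communication complexity of simultaneous messages. \emph{SIAM Journal on Computing} 33 (2003).

\bibitem{bns} L.~Babai, N.~Nisan, M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal of Computer and System Sciences} 45 (1992).

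\bibitem{cg} M.~Cheraghchi, V.~Guruswami. Non-malleable coding against bit-wise and split-state tampering. \emph{TCC 2014}.

\bibitem{fkn} U.~Feige, J.~Kilian, M.~Naor. A minimal model for secure computation. \emph{STOC 1994}.

\bibitem{gw} O.~Goldreich, A.~Wigderson. Robustly self-ordered graphs: constructions and applications to property testing. arXiv:2112.00673.

\bibitem{guv} V.~Guruswami, C.~Umans, S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{Journal of the ACM} 56 (2009).

\bibitem{hlm} K.~A.~Hansen, O.~Lachish, P.~B.~Miltersen. Hilbert's thirteenth problem and circuit complexity. \emph{ISAAC 2009}, LNCS 5878, 153--162.

\bibitem{lz} X.~Li, Y.~Zhong. Two-source and affine non-malleable extractors for small entropy. \emph{ICALP 2024}; arXiv:2404.17013 (theorem numbers refer to this version).

\bibitem{mn} M.~A.~Maddah-Ali, U.~Niesen. Decentralized coded caching attains order-optimal memory-rate tradeoff. \emph{IEEE/ACM Transactions on Networking} 23 (2015).

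\bibitem{nw} N.~Nisan, A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM Journal on Computing} 22 (1993).

\bibitem{nz} N.~Nisan, D.~Zuckerman. Randomness is linear in space. \emph{Journal of Computer and System Sciences} 52 (1996).

\bibitem{prs} P.~Pudl\'ak, V.~R\"odl, J.~Sgall. Boolean circuits, tensor ranks, and communication complexity. \emph{SIAM Journal on Computing} 26 (1997).

\bibitem{shen} A.~Shen. Decomposition complexity. \emph{Journ\'ees Automates Cellulaires 2010}; arXiv:1012.1283.

\bibitem{vinh} L.~A.~Vinh. The Szemer\'edi--Trotter type theorem and the sum-product estimate in finite fields. \emph{European Journal of Combinatorics} 32 (2011).

\end{thebibliography}
\end{document}
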